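# A Single Reduction for Learning Separable *ceteris paribus* Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lang and Mengin proved that deciding whether some separable CP-net is weakly compatible with a set of pairwise comparisons is NP-complete, that the same holds for strong compatibility, and that the problem is polynomial for implicative compatibility. We give a shorter, self-contained proof, for arbitrary finite domains. Both hardness results come from one reduction from 3SAT, checked with a table of four numbers. All three upper bounds come from one criterion.

## 1 Introduction

A customer compares a few pizzas with the plain one. She prefers a pizza with olives, capers and ham to the plain pizza, and she prefers the plain pizza to one with ham and pineapple. Suppose that her preferences are *separable*: whether she wants a topping does not depend on the other toppings. Then she likes at least one of olives, capers and ham, and she does not like both ham and pineapple.

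Now read "literal" for "topping". Comparisons of the first kind say that a clause contains a true literal, and those of the second kind say that two opposite literals are not both true. We show that this encoding suffices for both hardness claims in the following result, whose terms are defined in Section 2.

**Theorem** [Lang and Mengin, 2009] *Deciding whether a set of examples is weakly separable is* NP*-complete, and so is deciding whether it is strongly separable. Both statements hold for binary attributes and for arbitrary finite domains. Deciding whether it is implicatively separable is in* P.

The laborious case in the original proof is strong separability, where one linear order must explain all the examples together. That proof first reduces 3SAT to weak separability. A second reduction then isolates each example by means of a new attribute, and assembles a global order from one order per example. With the encoding above, the second reduction is unnecessary, because a satisfying assignment directly gives a utility function that explains every example.

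Section 2 contains the definitions and the criterion behind the upper bounds. Sections 3, 4 and 5 treat weak, strong and implicative compatibility. Section 6 compares the proof with earlier work, and Section 7 concludes. The only external result used is the NP-completeness of 3SAT [Garey and Johnson, 1979]: deciding whether a set of clauses, each consisting of one to three literals on distinct variables, is satisfiable.

## 2 The problem

There are $n$ attributes, whose finite domains $D_1,\dots,D_n$ are listed in the input. An *alternative* is a vector $\vec x=(x_1,\dots,x_n)$ in $D=D_1\times\dots\times D_n$. An *example* is a pair $(\vec x,\vec y)$ of distinct alternatives, read as "$\vec x$ is preferred to $\vec y$".

A *separable ceteris paribus (SCP) structure* $\mathcal N$ consists of a strict linear order $\succ_i$ on each $D_i$. A *completion* of $\mathcal N$ is a strict linear order $\succ$ on $D$ such that $\vec x\succ\vec y$ whenever $\vec x$ and $\vec y$ differ on a single attribute $i$ and $x_i\succ_i y_i$. (Lang and Mengin write $\succ_{\mathcal N}$ for the intersection of these orders and speak of its linear extensions. These are the same orders, since $\succ_{\mathcal N}$ contains all the single-attribute comparisons just prescribed.)

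**Definition 1** *An example $(\vec x,\vec y)$ is* consistent with *$\mathcal N$ if $\vec x\succ\vec y$ in some completion. A set of examples $\mathcal E$ is*

- weakly compatible with *$\mathcal N$ if each of its examples is consistent with $\mathcal N$;*
- strongly compatible with *$\mathcal N$ if some completion contains all its examples;*
- implied by *$\mathcal N$ if every completion contains all its examples.*

*It is* weakly, strongly *or* implicatively separable *if the respective condition holds for some $\mathcal N$.*

We use $\succeq$ for "$\succ$ or equal". Given $\mathcal N$, say that $\vec x$ *dominates* $\vec y$ if $x_i\succeq_i y_i$ for all $i$. Dominance is reflexive and transitive. A function $u:D\to\mathbb Z$ is *monotone* if $u(\vec x)\ge u(\vec y)$ whenever $\vec x$ dominates $\vec y$.

**Lemma 1** *(a) If $\vec x$ dominates $\vec y$, then $\vec x\succeq\vec y$ in every completion. (b) If some monotone $u$ satisfies $u(\vec x)>u(\vec y)$ for all $(\vec x,\vec y)\in\mathcal E$, then $\mathcal E$ is strongly compatible with $\mathcal N$.*

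*Proof:* For (a), change $\vec y$ into $\vec x$ one attribute at a time. Each change is an improvement.

For (b), rank the alternatives by decreasing $u$, and break ties lexicographically using $\succ_1,\dots,\succ_n$. This linear order contains $\mathcal E$. It is a completion, because improving one attribute does not decrease $u$ and wins any tie. ■

**Lemma 2** *$\mathcal E$ is strongly compatible with $\mathcal N$ if and only if its examples can be listed as $(\vec x^{\,1},\vec y^{\,1}),\dots,(\vec x^{\,m},\vec y^{\,m})$ so that*

$$\vec y^{\,j}\text{ does not dominate }\vec x^{\,k}\quad\text{whenever } j\le k.$$

*In particular, a single example $(\vec x,\vec y)$ is consistent with $\mathcal N$ if and only if $\vec y$ does not dominate $\vec x$.*

*Proof:* Given a completion containing $\mathcal E$, list the examples so that $\vec x^{\,m}\succeq\dots\succeq\vec x^{\,1}$. For $j\le k$ we have $\vec x^{\,k}\succeq\vec x^{\,j}\succ\vec y^{\,j}$, so $\vec y^{\,j}$ does not dominate $\vec x^{\,k}$, by Lemma 1(a).

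Conversely, given such a list, let $u(\vec z)$ be the largest $k$ such that $\vec z$ dominates $\vec x^{\,k}$, or $0$ if there is none. Then $u$ is monotone, as dominance is transitive, and $u(\vec x^{\,j})\ge j>u(\vec y^{\,j})$ for all $j$. Apply Lemma 1(b). ■

## 3 Weak compatibility

Weak separability is in NP by Lemma 2: guess $\mathcal N$, and make one dominance test per example.

We now define the reduction. Let $\Phi$ be an instance of 3SAT, and let $L$ consist of the literals $p$ and $\neg p$ for each of its variables $p$. Take one binary attribute per literal, with values "present" and "absent". The alternatives are then the subsets of $L$, so each clause is itself an alternative. Define

$$\mathcal E_\Phi=\{\,(C,\emptyset) : C\in\Phi\,\}\ \cup\ \{\,(\emptyset,\{p,\neg p\}) : p\text{ a variable of }\Phi\,\}.$$

In words, every clause is better than nothing, and every pair of opposite literals is worse than nothing. This set can be built in polynomial time.

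An SCP structure over these attributes is determined by the set $T\subseteq L$ of literals whose presence it prefers. We denote it by $\mathcal N_T$.

**Proposition 1** *If $\mathcal E_\Phi$ is weakly separable, then $\Phi$ is satisfiable.*

*Proof:* Let $\mathcal E_\Phi$ be weakly compatible with $\mathcal N_T$. By Lemma 1(a), $\emptyset$ dominates no clause, so $T$ meets every clause. Likewise, no pair $\{p,\neg p\}$ dominates $\emptyset$, so $T$ contains no such pair. Hence some assignment makes all the literals of $T$ true, and it satisfies $\Phi$. ■

We prove the converse directly for strong compatibility, which settles both problems together.

## 4 Strong compatibility

Strong separability is also in NP by Lemma 2: guess $\mathcal N$ and the list, and make at most $m^2$ dominance tests.

**Proposition 2** *If $\Phi$ is satisfiable, then $\mathcal E_\Phi$ is strongly separable.*

*Proof:* Fix a satisfying assignment, and let $T$ be its set of true literals. For each variable $p$, call its true literal $t_p$ and its false literal $f_p$. For $S\subseteq L$, let $u(S)=\sum_p u_p(S)$, where $u_p(S)$ is given by

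$$\begin{array}{c|cc}
 & t_p\notin S & t_p\in S\\ \hline
f_p\notin S & 0 & 5\\
f_p\in S & -2 & -1
\end{array}$$

Adding $t_p$ (moving right) and removing $f_p$ (moving up) both increase the entry, so $u$ is monotone for $\mathcal N_T$. A clause $C$ has at most three literals, on distinct variables, and at least one of them is true. Therefore, for every clause $C$ and every variable $p$,

$$u(C)\ge 5-2-2=1,\qquad u(\emptyset)=0,\qquad u(\{p,\neg p\})=-1.$$

Apply Lemma 1(b). ■

**Corollary 1** *Weak separability and strong separability are* NP*-complete, both for binary attributes and for arbitrary finite domains.*

*Proof:* Membership was shown above for arbitrary domains. By Proposition 2, Definition 1 and Proposition 1,

$$\Phi\text{ satisfiable}\ \Rightarrow\ \mathcal E_\Phi\text{ strongly separable}\ \Rightarrow\ \mathcal E_\Phi\text{ weakly separable}\ \Rightarrow\ \Phi\text{ satisfiable}.$$

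So $\Phi\mapsto\mathcal E_\Phi$ reduces 3SAT to both problems, using only binary attributes. ■

**Example 1** *Let $\Phi=\{p\vee q\vee r,\ \neg p\vee\neg q\vee\neg r\}$, which is satisfiable. The first reduction of Lang and Mengin uses one attribute per variable, and yields the examples $(pqr,\bar p\bar q\bar r)$ and $(\bar p\bar q\bar r,pqr)$. No order contains both, so that reduction does not work for strong separability. In $\mathcal E_\Phi$, the two clauses are both compared with $\emptyset$ instead. For $T=\{p,\neg q,\neg r\}$ their utilities are $1$ and $8$, while $\emptyset$ has utility $0$ and the three opposite pairs have utility $-1$.*

## 5 Implicative compatibility

For each attribute $i$, let $G_i$ be the directed graph on $D_i$ with an edge from $x_i$ to $y_i$ for every $(\vec x,\vec y)\in\mathcal E$ such that $x_i\ne y_i$.

**Proposition 3** *$\mathcal E$ is implicatively separable if and only if every $G_i$ is acyclic. Hence implicative separability is in* P.

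*Proof:* An example $(\vec x,\vec y)$ lies in every completion exactly when $(\vec y,\vec x)$ is not consistent with $\mathcal N$. By Lemma 2, this means that $\vec x$ dominates $\vec y$. So $\mathcal N$ implies $\mathcal E$ if and only if each $\succ_i$ contains the edges of $G_i$. Such linear orders exist if and only if the graphs are acyclic, which topological sorting decides in polynomial time. ■

Corollary 1 and Proposition 3 together prove the theorem.

## 6 Related work

The theorem and the three notions of compatibility are due to Lang and Mengin [2009], and theirs is the simplest earlier proof known to us. (The subject is also treated by Chevaleyre *et al.* [2010], whose full text we have not consulted.) Reading an example as a clause is their idea, and Section 5 is essentially their argument, stated for arbitrary domains. The proofs differ in two places.

- **Hardness.** They compose two reductions. The second adds an attribute for each example, chooses a completion for each example, and merges these completions through a definition in three cases. Its converse recovers the individual completions from the merged order. Here the four-entry table replaces that whole stage.
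- **Upper bounds.** They import a description of $\succ_{\mathcal N}$ from Boutilier *et al.* [2004], handle non-binary domains by a propositional encoding with transitivity axioms, and handle strong compatibility by shortening cycles. Here Lemmas 1 and 2 cover all three needs.

For the hardness of weak separability alone, their reduction is as short as ours and uses half as many attributes.

Their two characterizations also follow from Lemma 2. For binary attributes, "$\vec y$ does not dominate $\vec x$" is exactly the clause that they associate with $(\vec x,\vec y)$. For strong compatibility, suppose that $\succ_{\mathcal N}\cup\,\mathcal E$ is acyclic on the alternatives occurring in $\mathcal E$. A topological order of those alternatives can then replace the completion in the first half of the proof of Lemma 2, so $\mathcal E$ is strongly compatible with $\mathcal N$. The converse is immediate.

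The individual devices we use are standard. Treating opposite literals as separate variables is the usual passage from satisfiability to its monotone version, and Wilson *et al.* [2015] use it for preference inference. Taking the origin and the characteristic vectors of sets as training data appears in the hardness proof of Blum and Rivest [1992]. The function in Lemma 2 is the least monotone extension, familiar from partially defined Boolean functions [Boros *et al.*, 1998]. The utility in Proposition 2 is generalized additive [Gonzales and Perny, 2004]. What we claim is only their combination into one reduction and one criterion.

Two further hardness results concern neighbouring problems. Dimopoulos *et al.* [2009] study CP-nets that have dependencies and must entail the examples. Echenique [2014] studies a different notion of separability, for consumption data. Like Lang and Mengin, he keeps the clause gadgets apart, in his case by means of an extra coordinate.

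## 7 Conclusion and further work

Weak and strong separability coincide on the sets $\mathcal E_\Phi$, so one reduction serves for both, and for every notion lying between them. The proof also shows that both problems remain hard when every example compares one fixed alternative with an alternative that differs from it on at most three attributes.

For binary attributes and examples that differ on at most two of them, Lang and Mengin observe that weak separability becomes polynomial. Our reduction does not determine the complexity of strong separability under that restriction.
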